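# Limits of Error Reduction via Surrogate Policy: Exponential Lower Bounds and the Fair Coin Exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum Likelihood Inverse Propensity Scoring (MLIPS) evaluates a policy from logged bandit feedback after replacing the logging policy by a fitted surrogate. It has a smaller asymptotic variance than Inverse Propensity Scoring (IPS), and Xie et al. argued that this advantage extends to the nonasymptotic mean squared error. We determine how far such a guarantee can go when actions are logged from a fixed distribution $q$ and the surrogate is a correctly specified softmax model. The worst-case mean squared error of MLIPS on $n$ samples is $\exp((\Lambda(q)+o(1))n)$, where $\Lambda(q)=\max_p\{D_2(p\|q)-2\,\mathrm{KL}(p\|q)\}$ and $D_2$ is the Rényi divergence. This exponent is positive for every $q$ except the fair coin. It is approached with one parameter, bounded features, and Fisher information bounded away from zero. Exponential growth also occurs in a fixed two-arm experiment with unequal allocation and one log-normal covariate. For the fair coin with $d$ features, we prove the distribution-free bound $O(d/n)+e^{O(d)}/n^2$ and show that its exponential dependence on $d$ is necessary.

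# 1 Introduction

Recommendation systems, ad platforms, and clinical trials often randomize their actions and keep the logs, so that other policies can be evaluated later. IPS does this by dividing each reward by the probability of the logged action. It has long been known that dividing by a maximum likelihood estimate of this probability lowers the asymptotic variance, even when the true value is available [7, 13]. Xie et al. [17] brought this idea to logged bandit feedback under the name MLIPS and gave a nonasymptotic expansion of its mean squared error. For multinomial logistic surrogates, they concluded that MLIPS improves on IPS once the sample size is large relative to the dimension.

A statement about the mean squared error must account for every sample, including those on which the surrogate gives a logged action a tiny probability. Later analyses exclude these samples, either by proving high-probability bounds [15] or by assuming that every policy in the surrogate family is bounded below [19]. This leaves open how large the error of the estimator can be.

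In this paper, we answer this question for logging policies that ignore the context, where neither poor overlap nor misspecification can be blamed. We prove four results.

1. The worst-case mean squared error grows exponentially in $n$ unless the logging policy is a fair coin. We find the exact exponent, and do the same for every moment of order greater than one.
2. For any biased coin, exponential growth occurs for a fixed context distribution with all moments finite. It survives ridge regularization.
3. For any logging distribution other than the fair coin, the error can be as large as $e^{\Omega(d)}/n$ with probability $0.99$.
4. For the fair coin, the mean squared error is $O(d/n)+e^{O(d)}/n^2$ for all context distributions, and the second term is necessary. The error reduction predicted in [17] holds whenever the Fisher information is finite and nonsingular.

The last result is the hardest, because the second moment is exactly critical. Even for the fair coin, every higher moment grows exponentially in the worst case.

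# 2 Off-Policy Evaluation with a Surrogate Policy

We first define the estimators and then review the guarantees known for them.

## 2.1 Inverse Propensity Scoring and Its Maximum Likelihood Version

The log consists of $n$ independent pairs $(x_i,a_i)$. The context has law $\lambda$. The action is drawn, independently of the context, from a distribution $q$ on $[m]$ with positive entries, where $m\ge2$. We call $q=(1/2,1/2)$ the *fair coin*. Rewards $r(a,x)$ lie in $[0,1]$, and a target policy $\pi$ has value $V=\mathbb E_{x\sim\lambda}\sum_a\pi(a\,|\,x)r(a,x)$.

Given features $\phi(x,a)\in\mathbb R^d$, the surrogate family is

$$\mu(a\,|\,x;\beta)=\frac{q_a\exp\langle\beta,\phi(x,a)\rangle}{\sum_b q_b\exp\langle\beta,\phi(x,b)\rangle},\qquad\beta\in\mathbb R^d.\tag{2.1}$$

It contains the logging policy at $\beta^*=0$. The multinomial logistic model of [17, §D] has this form when $q$ is uniform. After a shift of the parameter, it also has this form when it includes an intercept.

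Let $\widehat\beta$ maximize the likelihood, and put $W_i=q_{a_i}/\mu(a_i\,|\,x_i;\widehat\beta)$. All maximizers give the same $W_i$. With $\omega_i=\pi(a_i\,|\,x_i)r(a_i,x_i)/q_{a_i}$, the IPS and MLIPS estimators are

$$\widetilde V=\frac1n\sum_{i=1}^n\omega_i,\qquad\widehat V=\frac1n\sum_{i=1}^n\omega_iW_i.\tag{2.2}$$

If no maximizer exists, we set $\widehat\beta=0$. Our lower bounds use only samples on which a maximizer exists, so they hold under any other convention. The mean squared error of IPS is always at most $1/(n\min_aq_a)$.

## 2.2 Existing Guarantees

Let $\Pi$ be the $L^2$ projection of $\omega_1$ onto the span of the coordinates of the score. Theorem 3.9 of [17] states that

$$\mathbb E[(\widehat V-V)^2]=\mathbb E[(\widetilde V-V)^2]-\mathrm{Var}(\Pi)/n+\xi(n).\tag{2.3}$$

It bounds $\xi(n)$ under smoothness and concentration conditions that are uniform over all $\beta\in\mathbb R^d$. For the multinomial logistic model with bounded contexts and parameters, [17, §D] obtains $\xi(n)=O((d/n)^{3/2})$. Zhou et al. [19] prove a similar expansion for sequential problems, assuming a positive lower bound on all policies in the family.

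Su et al. [15] study binary logistic surrogates with sub-Gaussian covariates. Their high-probability expansion identifies $n\asymp d^2$ as the threshold for root-$n$ accuracy. Herren and Hahn [8] compare finite-sample variances for discrete covariates, and Zeng et al. [18] study estimated weights in randomized trials. Extreme weights are a familiar consequence of misspecification [11] and of small true propensities [12]. Both are absent here.

Chardon, Pathak, and Zhivotovskiy [1] give design-free bounds for the logistic likelihood ratio. Like them, we represent the design by a subspace and use Shtarkov sums [14] and hyperplane arrangements. To our knowledge, no earlier work determines the worst-case mean squared error of MLIPS or identifies the role of the fair coin in it.

# 3 Limits of Error Reduction via Surrogate Policy

An *instance* is a choice of $(\lambda,\phi,\pi,r)$. We fix $q$ and study the worst instance.

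## 3.1 Theoretical Analysis

**Definition 3.1** (Worst-Case Error and Exponent)**.** For $\alpha>1$, let $\mathcal R_\alpha(q,n,d)$ be the supremum of $\mathbb E|\widehat V-V|^\alpha$ over instances with $d$ features. Define

$$\Lambda_\alpha(q)=\max_p\Big\{\log\sum_ap_a^\alpha q_a^{1-\alpha}-\alpha\,\mathrm{KL}(p\|q)\Big\},\tag{3.1}$$

where $p$ ranges over distributions on $[m]$. Taking $p=q$ shows that $\Lambda_\alpha(q)\ge0$.

**Theorem 3.2** (Exact Exponent)**.** Fix $q$ and $\alpha>1$.

(a) If $1\le d=o(n/\log n)$, then $n^{-1}\log\mathcal R_\alpha(q,n,d)\to\Lambda_\alpha(q)$.

(b) We have $\Lambda_2(q)=0$ if and only if $q$ is the fair coin. If $\alpha>2$, then $\Lambda_\alpha(q)>0$ for every $q$.

(c) For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some instance with two contexts, $d=1$, $|\phi|\le1$, and Fisher information at least $c$ satisfies

$$\mathbb E|\widehat V-V|^\alpha\ge e^{(\Lambda_\alpha(q)-\varepsilon)n}.$$

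For $\alpha=2$ and uniform $q$ with $m\ge3$, the same bound holds in the multinomial logistic model with a scalar context $|x|\le1$, $\beta^*=0$, and Fisher information at least $cI$.

*Proof.* The proof is in §A. □

Part (c) shows that no bound on $\xi(n)$ that tends to zero can depend only on the dimension, the sizes of $x$ and $\beta^*$, and the smallest eigenvalue of the Fisher information. The conclusion of [17, §D] therefore cannot hold uniformly for the unconstrained maximum likelihood estimator. The uniformity in $\beta$ assumed for (2.3) is a substantive restriction.

The following heuristic explains the exponent. An observation receives weight $e^t$ only if the other observations pull the fit away from it. In the quadratic approximation to the likelihood, and for the worst design, this has probability about $e^{-2t}$. That exactly offsets the squared weight, so the cubic term decides the outcome. The cubic term can be made unfavorable unless $q$ is the fair coin.

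The instances in Theorem 3.2 depend on $n$. With an unbounded covariate, a single instance suffices.

**Theorem 3.3** (Fixed Context Distribution)**.** Let $m=2$ and $q_1\ne1/2$. Let the context be a real random variable with

$$\mathbb E|x|^3<\infty,\qquad\mathbb E(x-\mathbb Ex)^3\ne0,\qquad\log\mathbb P(L\le x\le L+1)=o(L)\ \text{ as }L\to\infty.$$

Fit the surrogate by logistic regression on $(1,x)$, and suppose that $\inf_{a,x}\pi(a\,|\,x)r(a,x)>0$. Then $\mathbb E[(\widehat V-V)^2]\ge e^{cn}$ for some $c>0$ and all large $n$. This remains true under a ridge penalty with coefficient $o(n)$ on the total log-likelihood, and when $\beta$ is constrained to a closed convex neighborhood of $\beta^*$.

*Proof.* The proof is in §B. □

Log-normal distributions satisfy these conditions. The two preceding theorems are driven by exponentially rare samples. The next one shows that logarithmically many features can make large errors typical.

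**Theorem 3.4** (Failure on Typical Samples)**.** Suppose that $q$ is not the fair coin, and let $\delta\in(0,1)$. There are $c,d_0>0$ such that, whenever $d\ge d_0$ and $n\ge2d^2$, some instance with $d$ features satisfies

$$\mathbb P\big(|\widehat V-V|\ge e^{cd}/n\big)\ge1-\delta.$$

*Proof.* The proof is in §C. □

Thus, without a tail condition on the standardized features, the requirement $n\gtrsim d^2$ of [15] becomes at least exponential in $d$. We now turn to the exceptional case.

**Theorem 3.5** (Fair Coin)**.** Let $q$ be the fair coin. There are absolute constants $c,C>0$ such that the following hold.

(a) For all $n,d\ge1$, we have $\mathcal R_2(q,n,d)\le Cd/n+e^{Cd}/n^2$.

(b) For $n\ge Cd$, we have $\mathcal R_2(q,n,d)\ge c\,e^{cd}/n^2$.

(c) For every fixed instance with finite and nonsingular Fisher information, (2.3) holds with $\xi(n)=o(1/n)$.

*Proof.* The proof is in §D. □

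For the fair coin, the sample size beyond which MLIPS has a prescribed constant mean squared error on all instances is therefore $e^{\Theta(d)}$. For every other $q$, no such sample size exists. With one log-normal covariate, a 50/50 experiment has the error reduction in (2.3), while a 49/51 experiment can have a mean squared error that diverges exponentially.

## 3.2 Practical Considerations

The lower bounds concern the estimator (2.2). Capping the weights [10] or self-normalizing them [16] gives a bounded estimator, as does constraining $\beta$ to a bounded set when the features are bounded. Our results show that a uniform guarantee needs some such safeguard even under perfect overlap. By Theorem 3.3, the usual regularization of $\beta$ is not enough on its own.

# 4 Examples

For uniform logging over $m$ actions, §A shows that

$$\Lambda_2=\max_{t\ge0}\Big\{\log\frac{e^{2t}+m-1}{m}-\frac{2te^t}{e^t+m-1}\Big\}.$$

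This is about $0.001$, $0.075$, and $0.73$ for $m=3$, $10$, and $100$. Taking $p_1=1/\log m$ and the other entries equal in (3.1) gives $\Lambda_2\ge\log m-2\log\log m-2$ for $m\ge3$. Also $\Lambda_2\le\log m$.

The following instance can be checked by hand. Take the multinomial logistic model with $m=100$ and $\beta^*=0$, and let $n\ge3$. The context equals $\delta=3/(2(n-1))$ with probability $0.9$ and $-1$ otherwise. Let $r\equiv1$ and let $\pi$ always choose action 1. The mean squared error of IPS is $99/n$.

With probability $10^{-3}n(0.009)^{n-1}$, exactly one context equals $-1$ and all logged actions equal 1. The likelihood then has a unique maximizer, which by symmetry is $(b,0,\dots,0)$. With $p(u)=e^u/(e^u+99)$, the score equation is

$$\tfrac32\big(1-p(\delta b)\big)=1-p(-b)<1.$$

Hence $e^{\delta b}>49.5$ and $b>2.6(n-1)$. Since $\widehat V-V\ge99e^b/n$ on this event,

$$\mathbb E[(\widehat V-V)^2]\ge9e^{0.48(n-1)}/n.$$

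At $n=100$, the mean squared error is $0.99$ for IPS and more than $10^{19}$ for MLIPS.

# 5 Conclusion

We found the exact exponential growth rate of the worst-case error of MLIPS under context-independent logging. The fair coin is the only such policy with a distribution-free mean squared error guarantee that vanishes with $n$, and it needs $e^{\Theta(d)}$ samples. We have not determined the constant in this exponent, or whether the term $d/n$ in Theorem 3.5 can be replaced by $1/n$.

# A Proof of Theorem 3.2

For $z\in\mathbb R^m$, put $\psi(z)=\log\sum_aq_ae^{z_a}$. Substituting $p=\nabla\psi(z)$ in (3.1) gives

$$\Lambda_\alpha(q)=\sup_zF_\alpha(z),\qquad F_\alpha(z)=\psi(\alpha z)-\alpha\langle z,\nabla\psi(z)\rangle.$$

We use the standard face count for hyperplane arrangements. The number of sign vectors in $\{-,0,+\}^N$ realized by $N$ affine functions on $\mathbb R^d$ is at most

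$$\sum_{l\le d}2^l\binom Nl\le\min\big\{(2N+1)^d,\ \tau^{-d}e^{2\tau N}\big\}\quad\text{for every }\tau\in(0,1].\tag{A.1}$$

The lower bounds rest on a change of measure.

**Lemma A.1.** Fix $d$. For each $n$, take an instance whose log has law $P_n$, a law $Q_n\ll P_n$, and a scale $s_n>0$. Suppose that, under $Q_n$, $\omega_1$ is bounded below by a positive constant and the following limits hold in probability.

(i) $n^{-1}\log(dQ_n/dP_n)\to\kappa$.

(ii) $n^{-1}\sum_i\log(\mu(a_i\,|\,x_i;s_n\theta)/q_{a_i})\to M(\theta)$ for every $\theta$, where $M$ is finite and has a unique maximizer $\theta_0$.

(iii) $-n^{-1}\log\mu(a_1\,|\,x_1;s_n\theta)\to h(\theta)$ for every $\theta$, where $h$ is finite and $h(\theta_0)>0$.

Then $\liminf n^{-1}\log\mathbb E|\widehat V-V|^\alpha\ge\alpha h(\theta_0)-\kappa$.

*Proof.* Pointwise convergence in probability of convex functions is uniform on compact sets [9]. The functions in (ii) are concave. Hence, with $Q_n$-probability tending to one, a maximizer exists, and $\widehat\beta/s_n\to\theta_0$. The functions in (iii) are convex, so $n^{-1}\log W_1\to h(\theta_0)$.

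For small $\varepsilon>0$, consider the event on which $\widehat V-V\ge e^{n(h(\theta_0)-\varepsilon)}$ and $dQ_n/dP_n\le e^{n(\kappa+\varepsilon)}$. Its $Q_n$-probability tends to one, so its $P_n$-probability is eventually at least $e^{-n(\kappa+\varepsilon)}/2$. □

**Part (b).** Taylor expansion gives

$$F_2(te_a)=\tfrac13q_a(1-q_a)(1-2q_a)t^3+O(t^4),\qquad F_\alpha(te_a)=\tfrac12\alpha(\alpha-2)q_a(1-q_a)t^2+O(t^3).$$

Unless $q$ is the fair coin, some $q_a$ differs from $1/2$. Both positivity claims follow. For the fair coin, $F_2(z)=-g((z_1-z_2)/2)$, where

$$g(u)=2u\tanh u-\log\cosh2u=2u\tanh u-\int_0^{2u}\tanh v\,dv.\tag{A.2}$$

This function is even. It is positive for $u\ne0$ because $\tanh$ is strictly concave on $[0,\infty)$. Thus $\Lambda_2=0$. For later use, $g(u)\sim\frac23u^4$ at zero.

**Part (c).** Fix a nonconstant $z$, and put $p=\nabla\psi(z)$, $s=\nabla\psi(\alpha z)$, and $h_0=\langle z,s-p\rangle$. Strict convexity along $z$ gives $h_0>0$. Take contexts $0$ and $1$ with $\lambda(1)=\eta$, and set

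$$\phi(0,a)=z_a/(nh_0),\qquad\phi(1,a)=-\mathbb 1(a=1).$$

For large $n$ we have $|\phi|\le1$, and the Fisher information is at least $\eta q_1(1-q_1)$. Let $r\equiv1$ and let $\pi$ choose action 1.

Under $Q_n$, let the first pair be $(1,1)$, and let the others have context $0$ and independent actions drawn from $s$. With $s_n=nh_0$, the limits in Lemma A.1 are

$$h(\theta)=h_0\theta_+,\qquad M(\theta)=\theta\langle z,s\rangle-\psi(\theta z)-h(\theta),\qquad\kappa=\alpha\langle z,s\rangle-\psi(\alpha z)-\log(1-\eta).$$

The function $M$ is strictly concave and $M'(1)=0$. The lemma gives the exponent $\alpha h_0-\kappa=F_\alpha(z)+\log(1-\eta)$, which can be made arbitrarily close to $\Lambda_\alpha(q)$.

Now let $\alpha=2$ and let $q$ be uniform with $m\ge3$. We first show that $z=te_1$ is optimal for some $t>0$, a fact that also follows from [6]. A maximizer $p$ of (3.1) is interior, since entropy has infinite inward derivative at the boundary. It is not uniform, by (b). With $A=\sum_ap_a^2$, stationarity makes $p_a/A-\log p_a$ constant in $a$. So $p$ takes two values, and the larger one, $\bar p$, exceeds $A$. If two coordinates equaled $\bar p$, perturbing them by $\pm u$ would raise the objective by $2u^2(1/A-1/\bar p)+o(u^2)$. Hence only one does.

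For this $z$, use the scalar contexts $t/(nh_0)$ and $-1$ in the multinomial logistic model, with the same probabilities and the same $Q_n$. The Fisher information is at least $\eta m^{-2}I$. With the normalization $\theta_m=0$,

$$h(\theta)=h_0\big(\theta_1-\min_a\theta_a\big),\qquad M(\theta)=t\langle\theta,s\rangle-\psi(t\theta)-h(\theta).$$

Let $\nu$ be uniform on $\{2,\dots,m\}$. Then $t(s-p)=h_0(e_1-\nu)$, which is a subgradient of $h$ at $e_1$. So $e_1$ is the unique maximizer of the strictly concave function $M$, and the exponent is unchanged.

**Part (a).** The lower bound follows from (c) by adding zero features. For the upper bound, condition on the contexts. When a maximizer exists, write $p_i=\mu(\cdot\,|\,x_i;\widehat\beta)$. The inner product of the score equation with $\widehat\beta$ is

$$\sum_{i=1}^n\Big[\log\frac{p_i(a_i)}{q_{a_i}}-\mathrm{KL}(p_i\|q)\Big]=0.$$

Hence $\log W_1$ is at most the sum of the terms with $i\ge2$. Since $\mu(a\,|\,x_i;\alpha\widehat\beta)$ is proportional to $p_i(a)^\alpha q_a^{1-\alpha}$,

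$$W_1^\alpha\prod_{i\ge2}q_{a_i}\le\prod_{i\ge2}p_i(a_i)^\alpha q_{a_i}^{1-\alpha}e^{-\alpha\mathrm{KL}(p_i\|q)}\le e^{n\Lambda_\alpha}\prod_{i\ge2}\mu(a_i\,|\,x_i;\alpha\widehat\beta).$$

Therefore

$$\mathbb EW_1^\alpha\le1+e^{n\Lambda_\alpha}\sum_{a_2,\dots,a_n}\sup_\beta\prod_{i\ge2}\mu(a_i\,|\,x_i;\beta).\tag{A.3}$$

Partition $\mathbb R^d$ by the signs of the affine functions

$$\log\frac{\mu(a\,|\,x_i;\beta)}{\mu(b\,|\,x_i;\beta)}-\log\frac jn,\qquad a,b\in[m],\quad i,j\in[n].$$

By (A.1), there are at most $(3m^2n^2)^d$ cells. Within a cell, each $x_i$ has a fixed most likely action, and each ratio to that action's probability varies by at most $1/n$. Thus $\sum_a\sup_{\beta\in\text{cell}}\mu(a\,|\,x_i;\beta)\le1+m/n$, and the sum in (A.3) is at most $e^m(3m^2n^2)^d=e^{o(n)}$.

Finally, Jensen's inequality and exchangeability give $\mathbb E|\widehat V-V|^\alpha\le1+(\min_aq_a)^{-\alpha}\,\mathbb EW_1^\alpha$. □

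# B Proof of Theorem 3.3

After a linear reparametrization, we may assume that $\mathbb Ex=0$, $\phi(x,1)=(1,x)$, and $\phi(x,2)=0$. In this section, put $\psi(u)=\log(q_1e^u+q_2)$ and $\Delta(u)=\psi'(2u)-\psi'(u)$. The function $\Delta$ has the sign of $u$, its derivative is bounded, and $\Delta'(0)>0$.

By the implicit function theorem, for small $\varepsilon\ne0$ there is $\gamma=o(\varepsilon)$ such that $u=\gamma+\varepsilon x$ satisfies $\mathbb E\Delta(u)=0$. Put

$$h_0=\mathbb E[u\Delta(u)]=\varepsilon\,\mathbb E[x\Delta(u)]>0,\qquad L=h_0/|\varepsilon|.$$

Define $Q_n$ by drawing the pairs independently as follows. The first context is conditioned to lie in $[nL,nL+1]$. Its action is 2 if $\varepsilon>0$ and 1 otherwise. This conditioning has probability $e^{-o(n)}$. The other contexts have law $\lambda$, and their action is 1 with probability $\psi'(2u)$.

With $s_n=1$, the law of large numbers gives the limits in Lemma A.1:

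$$h(\theta)=h_0(\theta_2/\varepsilon)_+,\qquad\kappa=\mathbb E[2u\psi'(2u)-\psi(2u)],$$

$$M(\theta)=\mathbb E\big[\psi'(2u)(\theta_1+\theta_2x)-\psi(\theta_1+\theta_2x)\big]-h(\theta).$$

The function $M$ is strictly concave, and its gradient vanishes at $(\gamma,\varepsilon)$. The exponent is therefore at least

$$2h_0-\kappa=\mathbb E[\psi(2u)-2u\psi'(u)]=\tfrac13q_1q_2(q_2-q_1)\,\varepsilon^3\,\mathbb Ex^3+o(\varepsilon^3).$$

The last step uses dominated convergence, since $\psi'''$ is bounded and hence $|\psi(2u)-2u\psi'(u)|\le C|u|^3$. A small $\varepsilon$ of the appropriate sign makes the exponent positive.

A ridge penalty with coefficient $o(n)$ preserves concavity and does not change $M$. A constraint to a neighborhood of zero is inactive at $(\gamma,\varepsilon)$ when $\varepsilon$ is small. The proof of Lemma A.1 therefore covers both variants. □

# C Proof of Theorem 3.4

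Choose an action $a^\circ$ with $q_{a^\circ}<1/2$. Call an observation *negative* if its action is $a^\circ$, and *positive* otherwise. Put $s=1-q_{a^\circ}>1/2$, $v=s(1-s)$, and $\psi(u)=\log(se^u+1-s)$. Let $\phi(x,a)=x\,\mathbb 1(a\ne a^\circ)$ for $x\in\mathbb R^d$. The contexts are:

- *small* contexts $e_j/\sqrt d$, each with probability $d/n$;
- *large* contexts $He_j$, each with probability $1/n$;
- an *outlier* $\varepsilon(1,\dots,1)$, with probability $L/n$;
- zero, with the remaining probability.

The reward is 1 at the outlier and 0 elsewhere, and $\pi$ chooses $a^\circ$. Thus $V=L/n$. Choose $L=L(q,\delta)$ so that, with probability at least $1-\delta/2$, there are at most $2L$ outliers and at least one is negative. We work on this event and put $\eta=2L\varepsilon$. All limits below are as $d\to\infty$, uniformly in $n\ge2d^2$.

Let $N_j$ count the small contexts in direction $j$, let $Y_j$ count the positive ones among them, and put $Z_j=(Y_j-sN_j)/\sqrt d$. By Bernstein's inequality, with probability tending to one, $|N_j-d|\le d^{0.6}$ and $|Z_j|\le d^{0.1}$ for all $j$. Then $0<Y_j<N_j$, so a maximizer exists.

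The contribution of the small contexts to the $j$th score is the decreasing function

$$A_j(u)=\big(Y_j-N_j\psi'(u/\sqrt d)\big)/\sqrt d.$$

It equals $Z_j-vu+o(1)$ uniformly for $|u|=O(d^{0.1})$. Let $G_j$ be the contribution of the large contexts. The outliers contribute at most $\eta$ in absolute value, so $A_j(\widehat\beta_j)+G_j(\widehat\beta_j)\le\eta$. For sufficiently large $H=H(n,d,\eta,q)$, two facts follow.

- If direction $j$ has no negative large observation, or if $\widehat\beta_j\le-1/d$, then $G_j(\widehat\beta_j)\ge-\eta$. Hence $v\widehat\beta_j\ge Z_j-2\eta-o(1)$.
- If direction $j$ has a positive large observation, then $\widehat\beta_j>-1/d$. Otherwise $G_j(\widehat\beta_j)\ge H(1-s)-\eta$, which contradicts $A_j\ge-n$.

Define $T_j$ to be $Z_j$, $\max(Z_j,0)$, $0$, or $\min(Z_j,0)$ according as the large observations in direction $j$ are absent, all positive, mixed, or all negative. In every case,

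$$v\widehat\beta_j\ge T_j-2\eta-o(1).$$

Given the contexts, and with the $N_j$ in the stated range, the $T_j$ are independent and have bounded variances. If direction $j$ has $k$ large contexts, the conditional mean of $T_j$ is $(s^k-(1-s)^k)\,\mathbb E(Z_j)_+\ge0$. Here $\mathbb E(Z_j)_+\to\sqrt{v/(2\pi)}$.

The probability that $k=1$ tends to $1/e$, and these events are asymptotically pairwise independent. Two applications of Chebyshev's inequality therefore give $\sum_jT_j\ge c_1d$ with probability tending to one, where $c_1>0$ depends only on $q$.

Choose $\varepsilon$ so that $\eta=c_1/4$. The fitted logit $\varepsilon\sum_j\widehat\beta_j$ at the outlier is then at least $c_2d$, where $c_2=c_2(q,\delta)>0$. A negative outlier has $W_i\ge se^{c_2d}$. Hence $\widehat V-V\ge(se^{c_2d}-L)/n$, which proves the theorem. □

# D Proof of Theorem 3.5

Encode the actions as uniform signs $y_i$. Put $X_i=(\phi(x_i,1)-\phi(x_i,2))/2$ and $z_i=\langle\widehat\beta,X_i\rangle$. Condition on the contexts. Then $z$ lies in the fixed subspace $U=\{(\langle\beta,X_i\rangle)_i:\beta\in\mathbb R^d\}$, which has dimension at most $d$. When a maximizer exists,

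$$W_i=\frac{1+e^{-2y_iz_i}}2,\qquad f:=y-\tanh z\ \perp\ U.\tag{D.1}$$

Functions act coordinatewise, and a set in a subscript denotes restriction. The constants $c,C$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. They may change from line to line.

For $z\in U$, define

$$S=\{i:|z_i|>1\},\qquad T=[n]\setminus S,\qquad\Psi(z)=\sum_i\min(z_i^4,1).$$

The *pattern* $\sigma(z)$ has entries $\sigma_i=\mathrm{sign}(z_i)\mathbb 1(i\in S)$. The proof uses three lemmas. The first counts patterns with no dependence on $n$.

**Lemma D.1.** For $\varepsilon>0$ and $k\ge0$, the vectors $z\in U$ with $\Psi(z)\le k$ have at most $e^{\varepsilon k+C_\varepsilon d}$ distinct patterns.

*Proof.* The proof is in §E. □

The second lemma replaces the coordinates in $S$ by at most $d$ linear constraints.

**Lemma D.2.** Let $z\in U$ and $f'\in\mathbb R^S$ satisfy $\sum_{i\in S}|f_i'z_i|\le k$. There is $J\subseteq S$ with $|J|\le d$ such that $U^J=\{v\in U:v_J=0\}$ satisfies

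$$\min_{v\in U^J}\|z_T-v_T\|\le\sqrt{2k},\qquad\Big|\sum_{i\in S}f_i'v_i\Big|\le\sqrt{2k}\,\|v_T\|\quad\text{for all }v\in U^J.$$

*Proof.* The proof is in §F. □

The third bounds a localized Shtarkov sum. For $\theta\in\mathbb R^T$, let $p_\theta(y)=\prod_{i\in T}e^{y_i\theta_i}/(2\cosh\theta_i)$.

**Lemma D.3.** Let $E\subseteq\mathbb R^T$ be a subspace of dimension at most $d$. Suppose that $\theta(y)\in E$ for each $y$ in a set $\mathcal Y\subseteq\{\pm1\}^T$. Then

$$\sum_{y\in\mathcal Y}p_{\theta(y)}(y)\le e^d\int_Ep_\theta\big\{y\in\mathcal Y:\|\theta-\theta(y)\|\le\sqrt d\big\}\,d\theta.$$

If $E=\{0\}$, the integral means evaluation at zero.

*Proof.* Let $\zeta$ be uniform on a centered unit cube of $E$, so that $\|\zeta\|\le\sqrt d$. Since $(\log\cosh)''\le1$, we have $\mathbb E\log p_{\theta+\zeta}(y)\ge\log p_\theta(y)-d$. Jensen's inequality gives $p_{\theta(y)}(y)\le e^d\,\mathbb Ep_{\theta(y)+\zeta}(y)$. Sum over $y$. □

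**Part (a).** Let $B=\{i\in S:y_i\ne\sigma_i\}$ and $L=\sum_i\min(z_i^2,1)$. For $i\notin B$, we have $|W_i-1|\le C\min(|z_i|,1)$. Since $0\le\omega_i\le2$,

$$\sqrt n\,|\widehat V-\widetilde V|\le C\sqrt L+\frac2{\sqrt n}\sum_{i\in B}W_i.\tag{D.2}$$

It therefore suffices to prove

$$\mathbb E\Big(\sum_{i\in B}W_i\Big)^2\le e^{Cd},\qquad\mathbb Ee^{cL}\le e^{Cd},\tag{D.3}$$

as the second bound implies $\mathbb EL\le Cd$. Samples without a maximizer have $z=0$ and can be ignored. Since $u(1-\tanh u)\le1/4$ for $u\ge1$,

$$0\le f_iz_i\le\tfrac14\quad(i\in S\setminus B),\qquad f_iz_i\le-2|z_i|+\tfrac14\le-\tfrac74\quad(i\in B).\tag{D.4}$$

*Step 1: Change of measure.* Suppose that $B\ne\emptyset$, and let $j\in B$ maximize $t=|z_j|$. Put

$$A=\sum_{i\in B\setminus\{j\}}|f_iz_i|,\qquad k=\lceil\Psi(z)+A\rceil.$$

Then $\sum_{i\in B}W_i\le ke^{2t}$. From $\langle f,z\rangle=0$ and (D.4),

$$4t\le\tfrac12+2\sum_{i\in T}f_iz_i+\tfrac12|S\setminus B|-\tfrac74(|B|-1)-A.$$

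With $g$ from (A.2), we have

$$2^{-|T|}\exp\Big(2\sum_{i\in T}f_iz_i\Big)=p_{2z_T}(y_T)\exp\Big(-\sum_{i\in T}g(z_i)\Big).$$

Also $g(u)\ge cu^4$ on $[-1,1]$, and $(e^{1/2}+e^{-7/4})/2<0.92$. Combining these facts gives

$$2^{-n}e^{4t}\le Ce^{-ck}\,\nu_\sigma(y_S)\,p_{2z_T}(y_T).\tag{D.5}$$

Here $\nu_\sigma$ is the product probability distribution under which $y_i=\sigma_i$ and $y_i=-\sigma_i$ have odds $e^{1/2}:e^{-7/4}$.

*Step 2: Localization.* Put $f_i'=f_i$ for $i\in S\setminus\{j\}$, and $f_j'=f_j+2\sigma_j$. Then $|f_j'z_j|=t(1-\tanh t)\le1/4$, so $\sum_{i\in S}|f_i'z_i|\le k$. Take $J$ from Lemma D.2, and let $P$ be the orthogonal projection of $\mathbb R^T$ onto $(U^J)_T$. By (D.1),

$$|\langle f_T,v_T\rangle-2\sigma_jv_j|\le\sqrt{2k}\,\|v_T\|\quad\text{for all }v\in U^J.$$

In particular, $v_T=0$ forces $v_j=0$. So there is a unique $u\in(U^J)_T$ with $\langle u,v_T\rangle=2\sigma_jv_j$ on $U^J$. This vector depends only on $(\sigma,j,J)$. We have

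$$\|Pf_T-u\|\le\sqrt{2k},\qquad\|Pz_T-z_T\|\le\sqrt{2k}.$$

Suppose that $\|\theta-2z_T\|\le\sqrt d$. Since $\tanh$ is 1-Lipschitz and $|\tanh s-s|\le|s|^3/3$,

$$\|\tanh\theta-\tanh z_T-z_T\|\le\sqrt d+3\sqrt k.$$

Hence $P(y_T-\tanh\theta)=Pf_T-P(\tanh\theta-\tanh z_T)$ is within $C\sqrt{k+d}$ of $u-\theta/2$. It follows that

$$\|\theta-2u\|^2\le8\|P(y_T-\tanh\theta)\|^2+C(k+d).\tag{D.6}$$

*Step 3: Summation.* Under $p_\theta$, the vector $y_T-\tanh\theta$ is centered and 1-sub-Gaussian by Hoeffding's lemma. Integrating its moment generating function against a Gaussian gives

$$\mathbb E_\theta\exp\big(\|P(y_T-\tanh\theta)\|^2/4\big)\le2^{d/2}.$$

For $0<\eta\le1/32$, Markov's inequality therefore bounds the $p_\theta$-probability of (D.6) by

$$2^{d/2}\exp\big(C\eta(k+d)-\eta\|\theta-2u\|^2\big).$$

Group the samples by $(k,\sigma,j,J,y_S)$. Within a group, apply Lemma D.3 with $E=U_T$ and $\theta(y_T)=2z_T$. For small $\eta$, the Gaussian integral gives

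$$\sum_{y_T}p_{2z_T}(y_T)\le e^{\varepsilon k+C_\varepsilon d}.$$

For a given $k$, Lemma D.1 bounds the number of choices of $\sigma$. There are at most $k$ choices of $j$, and at most $\sum_{l\le d}\binom kl\le\varepsilon^{-d}e^{\varepsilon k}$ choices of $J$. The sum of $\nu_\sigma$ over $y_S$ is one. Thus (D.5) yields

$$\mathbb E\Big(\sum_{i\in B}W_i\Big)^2\le\sum_{k\ge1}Ck^3e^{-ck+3\varepsilon k+C_\varepsilon d}\le e^{Cd}$$

for a small absolute $\varepsilon$. This is the first bound in (D.3).

*Step 4: The bound on $L$.* Write $2^{-n}=2^{-n}e^{\langle f,z\rangle}$. We have $u\tanh u-\log\cosh u\ge cu^2$ on $[-1,1]$, and $(e^{1/4}+e^{-7/4})/2<1$. As in Step 1, (D.4) gives

$$2^{-n}\le e^{-cL}\,\nu_\sigma'(y_S)\,p_{z_T}(y_T),$$

where $\nu'_\sigma$ is the product distribution with odds $e^{1/4}:e^{-7/4}$.

Group the samples by $k=\lceil L\rceil$, $\sigma$, and $y_S$. Since $\|z_T\|\le\sqrt k$, Lemma D.3 bounds the sum of $p_{z_T}(y_T)$ in a group by $e^d$ times the volume of a ball of radius $\sqrt k+\sqrt d$ in $U_T$. This is at most $e^{\varepsilon k+C_\varepsilon d}$. Since $\Psi(z)\le k$, Lemma D.1 again counts the patterns. Summing over $k$ gives $\mathbb Ee^{cL/2}\le e^{Cd}$, which completes (D.3).

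**Part (b).** Let $k$ be a large absolute constant. Take $\phi(x,y)=yx$ with $x\in\mathbb R^d$. The context equals each $e_j$ with probability $k/n$, the outlier $(\sqrt k/2)(1,\dots,1)$ with probability $1/n$, and zero otherwise. The reward is 1 at the outlier and 0 elsewhere, and $\pi$ chooses $-1$. Thus $V=1/n$.

Let $N_j$ count the contexts $e_j$, and let $Y_j$ be the sum of their signs. Call $j$ *good* if $|N_j-k|\le k^{0.55}$ and $|Y_j|\le k^{0.55}$. Suppose that all $j$ are good and that there is exactly one outlier, with sign $-1$. A maximizer exists because $|Y_j|<N_j$. If $z_0$ is the outlier's coordinate of $z$, the score equation is

$$N_j\tanh\widehat\beta_j=Y_j-\tfrac{\sqrt k}2(1+\tanh z_0)\ge Y_j-\sqrt k.$$

With $u_j=(Y_j-\sqrt k)/N_j$, it follows that

$$n^2(\widehat V-V)^2=e^{4z_0}\ge\prod_{j=1}^d\exp\big(2\sqrt k\,\mathrm{artanh}\,u_j\big).\tag{D.7}$$

Consider one factor, with $N$ fixed in the good range. The following estimates are uniform in such $N$ as $k\to\infty$. First,

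$$\mathbb Ee^{2\sqrt ku}=\exp\Big(N\log\cosh\frac{2\sqrt k}N-\frac{2k}N\Big)=1-\frac{4/3+o(1)}k.$$

After tilting by $e^{2\sqrt ku}$, the signs are independent with mean $\tanh(2\sqrt k/N)$. Then $\sqrt ku$ converges to $\mathcal N(1,1)$ with uniformly sub-Gaussian tails. In particular, its third moment tends to 4, and the good event fails with superpolynomially small probability. On the good event,

$$2\sqrt k(\mathrm{artanh}\,u-u)=\frac2{3k}(\sqrt ku)^3+o(1/k).$$

Using $e^s\ge1+s$, we obtain

$$\mathbb E\big[\exp(2\sqrt k\,\mathrm{artanh}\,u);\ \text{good}\big]\ge1+\frac{8/3-4/3-o(1)}k.$$

The same bound holds for $N\sim\mathrm{Poisson}(k)$, which leaves the good range with probability $o(1/k)$. Fix $k$ so that this Poisson expectation is at least $e^{1/k}$.

It remains to compare the actual counts with Poisson counts. For good counts and one outlier, put $s=1+\sum_jN_j\le3kd$. When $n\ge6kd$, their probability is

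$$\frac{n!}{(n-s)!\,n^s}\Big(1-\frac{kd+1}n\Big)^{n-s}\prod_j\frac{k^{N_j}}{N_j!}\ \ge\ e^{-1-22k^2d^2/n}\prod_j\frac{e^{-k}k^{N_j}}{N_j!}.$$

For $n\ge44k^3d$, (D.7) now gives $\mathbb E[(\widehat V-V)^2]\ge e^{d/(2k)}/(2en^2)$.

**Part (c).** The score is $yX$, and the Fisher information is $I=\mathbb E[XX^\top]$. Finite second moments give $\max_i\|X_i\|=o_P(\sqrt n)$. The log-likelihood ratio at $\theta/\sqrt n$ is therefore

$$n^{-1/2}\sum_iy_i\langle\theta,X_i\rangle-\tfrac12\theta^\top I\theta+o_P(1).$$

By concavity [9], $\widehat\beta=I^{-1}n^{-1}\sum_iy_iX_i+o_P(n^{-1/2})$. Hence $\max_i|z_i|=o_P(1)$ and $\sum_iz_i^2=O_P(1)$. Expanding $W_i=1-y_iz_i+O(z_i^2)$ gives

$$\widehat V-V=\frac1n\sum_i(\omega_i-V-\Pi_i)+o_P(n^{-1/2}),\qquad\Pi_i=\mathbb E[\omega yX]^\top I^{-1}y_iX_i.$$

Thus $\sqrt n(\widehat V-V)$ converges in law to a centered normal with variance $\mathrm{Var}(\omega)-\mathrm{Var}(\Pi)$.

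By (D.2), $n(\widehat V-V)^2$ is at most a constant times

$$n(\widetilde V-V)^2+L+\frac1n\Big(\sum_{i\in B}W_i\Big)^2.$$

The first two terms are bounded in $L^2$, and the third tends to zero in $L^1$, by the boundedness of $\omega_i$ and (D.3). So $n(\widehat V-V)^2$ is uniformly integrable, and its expectation converges to the limiting variance. □

# E Proof of Lemma D.1

Clarkson, Wang, and Woodruff [3] bound the set of coordinates that can be large under a truncated loss. We need a count of entire patterns, with no logarithmic loss in the exponent. In the spirit of the random sampling method of Clarkson and Shor [2], we construct a random guess that equals each pattern with probability at least $e^{-\varepsilon k-C_\varepsilon d}$.

We may assume that $\dim U=d$. Choose one witness $z$ with $\Psi(z)\le k$ for each pattern, and choose $\delta>0$ so that $\delta\|z\|_4^4\le1$ for all witnesses. For $R\subseteq[n]$, put

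$$N_R(v)=\sum_{i\in R}v_i^4+\delta\|v\|_4^4.$$

Let $\gamma_R$ be the probability measure on $U$ with density proportional to $e^{-N_R}$. Fix $\eta\in(0,1/2)$. By homogeneity,

$$\mathbb E_{\gamma_R}N_R=d/4,\qquad\int_Ue^{-\eta N_R}=\eta^{-d/4}\int_Ue^{-N_R}.$$

The guess is generated in four steps.

1. Put each index in $R$ independently with probability $\eta$.
2. Draw $w\in U$ with density proportional to $e^{-\eta N_R}$.
3. Put each index $i$ in a set $G$ independently with probability $\rho(w_i)=\min\{1,(w_i/\eta)^4\}$.
4. Choose uniformly among the distinct restrictions $\sigma(v)_G$ with $v\in U$, and extend the result by zero.

By (A.1) with $\tau=\eta^5$, the last step has at most $\eta^{-5d}e^{4\eta^5|G|}$ choices. Fix a witness $z$, with its sets $S$ and $T$. Conditioning on $G\supseteq S$ and using Jensen's inequality,

$$-\log\mathbb P\big(\text{guess}=\sigma(z)\,\big|\,R,w\big)\le\sum_{i\in S}\log\frac1{\rho(w_i)}+5d\log\frac1\eta+4\eta^5\Big(k+\sum_{i\in T}\rho(w_i)\Big).\tag{E.1}$$

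Consider the alternative law $Q$ under which $R$ samples only from $T$, at rate $\eta$, and $w=z+v$ with $v\sim\gamma_R$. Under $Q$, we have $N_R(z)\le k+1$. The relative entropy of $Q$ with respect to the original law of $(R,w)$ is

$$|S|\log\frac1{1-\eta}+\mathbb E_Q[\eta N_R(z+v)-N_R(v)]+\frac d4\log\frac1\eta\le10\eta k+C_\eta d,\tag{E.2}$$

where we used $(a+b)^4\le8a^4+8b^4$. By the Gibbs variational inequality, $-\log\mathbb P(\text{guess}=\sigma(z))$ is at most (E.2) plus the $Q$-expectation of the right-hand side of (E.1). We bound its two sums in turn.

**Indices in $S$.** Given $R$, the variable $v_i$ has an even log-concave density, by Prékopa's theorem. Such a density is at most one outside $[-1/2,1/2]$. Since $|z_i|>1$,

$$\mathbb E_Q\log\frac1{\rho(w_i)}\le\int_{-\eta}^{\eta}4\log\frac\eta{|s|}\,ds=8\eta.$$

**Indices in $T$.** Every random variable $\zeta$ that is identically zero or has an even log-concave density $p$ satisfies

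$$\mathbb E\min(1,\zeta^4)\le C\,\frac{\mathbb E[\zeta^4e^{-\zeta^4}]}{\mathbb E[e^{-\zeta^4}]}.\tag{E.3}$$

Indeed, if $p(1)\ge p(0)/e$, the ratio is bounded below by an absolute constant. Otherwise log-concavity gives $p(s+1)\le p(s)/e$ for $s\ge0$. Then $\mathbb P(|\zeta|>1)\le4\,\mathbb P(1/2\le|\zeta|\le1)$, and the left-hand side is at most $65e\,\mathbb E[\zeta^4e^{-\zeta^4}]$.

For $i\notin R$, the ratio in (E.3) with $\zeta=v_i$ equals $\mathbb E_{\gamma_{R\cup\{i\}}}v_i^4$. Hence, for every $R$,

$$\mathbb E_{\gamma_R}\min(1,v_i^4)\le C\,\mathbb E_{\gamma_{R\cup\{i\}}}v_i^4.$$

Averaging over $R$ and summing over $i$ gives

$$\sum_{i\in T}\mathbb E_Q\min(1,v_i^4)\le\frac C\eta\,\mathbb E_Q\sum_{i\in R}v_i^4\le\frac{Cd}\eta.$$

Since $\rho(w_i)\le8\eta^{-4}(z_i^4+\min(1,v_i^4))$, the last term of (E.1) has expectation at most $36\eta k+Cd$.

Altogether, $-\log\mathbb P(\text{guess}=\sigma(z))\le54\eta k+C_\eta d$. Take $\eta\le\varepsilon/54$. The probabilities of distinct patterns sum to at most one, which proves the lemma. □

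# F Proof of Lemma D.2

For $\delta>0$, give $U$ the inner product $\langle v,v'\rangle_\delta=\langle v_T,v'_T\rangle+\delta\langle v_S,v'_S\rangle$, and work in orthonormal coordinates for it. For $i\in S$, let $b_i$ represent the functional $v\mapsto|f_i'/z_i|^{1/2}v_i$. Put $H=\sum_{i\in S}b_ib_i^\top$, so that $\langle z,Hz\rangle_\delta\le k$. The functional $v\mapsto\sum_{i\in S}f_i'v_i$ is represented by

$$F=\sum_{i\in S}c_ib_i,\qquad c_i=\mathrm{sign}(f_i')\,|f_i'z_i|^{1/2},\qquad\sum_ic_i^2\le k.$$

Draw $J\subseteq S$ with probability $\det\mathrm{Gram}(b_J)/\det(I+H)$. These probabilities sum to one by the Cauchy–Binet formula. Almost surely the vectors $b_J$ are linearly independent. Thus $|J|\le d$, and their orthogonal complement is $U^J$. Let $P_J$ be the orthogonal projection onto $U^J$.

We use the known identity $\mathbb EP_J=(I+H)^{-1}$ for determinantal sampling [4, 5]. To verify it, note that $\det\mathrm{Gram}(b_J,v)=\det\mathrm{Gram}(b_J)\,\|P_Jv\|_\delta^2$. Another application of Cauchy–Binet gives

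$$\mathbb E\|P_Jv\|_\delta^2=\frac{\det(I+H+vv^\top)-\det(I+H)}{\det(I+H)}=\langle v,(I+H)^{-1}v\rangle_\delta.$$

Consequently,

$$\mathbb E\|z-P_Jz\|_\delta^2\le\langle z,Hz\rangle_\delta\le k,\qquad\mathbb E\|P_JF\|_\delta^2=\langle F,(I+H)^{-1}F\rangle_\delta\le\sum_ic_i^2\le k.$$

For some $J$, both squared norms are at most $2k$. This proves the first claim, and the second with $\|v\|_\delta$ in place of $\|v_T\|$. There are finitely many sets $J$, so one of them works along a sequence $\delta\to0$. Passing to the limit finishes the proof. □
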